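# Euclidean embedding with an unknown measurement law: the Cramér–Rao bound without prior information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Range measurements in a network contain outliers whose frequency and distribution are seldom known. We show that this ignorance costs asymptotically nothing. Let $n$ random points in a domain of $\mathbb R^r$, $r\ge2$, be observed through $m$ pairwise measurements whose law depends on the distance in an unknown, weakly smooth way. We construct a polynomial-time estimator that knows neither this law, nor the domain, nor $r$. Whenever $m/n\to\infty$ and the Fisher information is nonsingular, it recovers $r$, and its mean squared error up to a similarity attains the Cramér–Rao bound of the known law, constant included. No monotone link, moment, density or uncontaminated measurement is required. A matching lower bound holds for regular laws. For additive errors with an arbitrary distribution, the scale is recovered as well. For Gaussian noise with positive outliers of any frequency below one, the error is asymptotically at most twice that of an oracle that discards the outliers, and the residuals detect outliers as well as the optimal test.

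## 1 Introduction

Euclidean embedding is the task of locating $n$ points from noisy measurements of some of their mutual distances. In wireless localization the main obstacle is non-line-of-sight (NLOS) propagation, which adds large positive errors to many measurements. The law of these errors depends on the environment and on the distance, and it is expensive to calibrate.

Ding and Qi [6] proposed a convex Euclidean distance matrix model that needs no such prior information. Zhang, Zhao and Ding [22] studied its error, its recovery of the embedding dimension and its detection of outliers. Their bound on the error per entry does not vanish with the noise, and it tends to zero only if there are $o(m^2/(n\log n)^2)$ outliers. They asked for near-optimal guarantees like those of Chen et al. [4] for robust principal component analysis. Those guarantees assume outliers with random signs, which NLOS errors do not have.

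Behind this lies a more basic question: how much accuracy is lost by having no prior information? Cramér–Rao bounds for localization are well developed [18], but the estimators that attain them use the error law. If each NLOS bias is treated as a free parameter, the NLOS measurements carry no information [17]. Methods that learn the error law together with the positions work well in experiments [5, 21], but we know of no efficiency theorem for them in a network.

Part of the question has been studied in nonmetric scaling [15] and in latent space graphs [2], where the mean measurement is an unknown *monotone* function of the distance. Let $\lambda$ be the number of measurements per point. With all pairs measured, Fefferman, Marty and Ren [7] obtain the error $n^{-1/(2r+2)}$ up to logarithms. Given a coarse clustering, Huang, Jiradilok and Mossel [12] obtain $\lambda^{-2/(r+5)}$ up to logarithms. Both results bound the maximum error and allow curved spaces. For nearly uniform points on a circle, Giraud, Issartel and Verzelen [9] obtain $\sqrt{\log n/n}$.

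In this paper the whole conditional law of a measurement given the distance is unknown. Let $\lambda M_I(x)$ be the Fisher information about a point $x$ when the law *and all the other points* are known. Our main result (Theorem 2) is that one polynomial-time estimator satisfies

$$\inf_{T\ \text{similarity}}\ \frac1n\sum_i|T\hat x_i-x_i|^2\le\frac1\lambda\Big(\int\operatorname{tr}M_I(x)^{-1}\,d\mu(x)+o_P(1)\Big)$$

as soon as $\lambda\to\infty$, where $\mu$ is the law of the points. For regular laws no estimator does better, even if it knows the law (Theorem 3). If $\lambda$ stays bounded, a positive fraction of the points is never measured. The only identifiability condition we impose is that $M_I$ be nonsingular.

The main new ingredients are a rigidity theorem for unknown non-monotone links (Lemma 2), a stability inequality for the sampled points (Proposition 1), and a refinement whose error is almost orthogonal to every smooth function of the distance (Proposition 3). For monotone links, rigidity is the uniqueness of ordinal embedding [1, 14]. Several other tools are borrowed. The final scoring step follows adaptive estimation in the sense of Stone [20] and Bickel [3]. The initialization uses the max norm [19], Grothendieck's inequality as in [11], row distances as in [7, 12], and the correlation dimension [10]. The lower bound adapts the van Trees argument [8].

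Section 2 describes the model and the estimator. Section 3 proves identifiability and stability. Section 4 recovers the dimension and a coarse configuration. Section 5 contains the error bounds, and Section 6 treats the scale and the outliers. Section 7 concludes.

We use the following notation.

- The constants $c,C>0$ do not depend on $n$ and may change from line to line. Inequalities are asserted for large $n$, and "whp" means with probability tending to one.
- For $v\in(\mathbb R^r)^n$, put $\|v\|^2=n^{-1}\sum_i|v_i|^2$. For an array $F=(F_{ij})_{i\ne j}$, put $\|F\|^2=n^{-2}\sum|F_{ij}|^2$. The norm $\|F\|_\Gamma$ restricts the sum to a set $\Gamma$ of pairs. The inner products $\langle\cdot,\cdot\rangle$ are normalized in the same way.
- Put $e(x,y)=(x-y)/|x-y|$, with $e(x,x)=0$.
- For a function $f$ on an interval starting at $0$, put $|f|_1=|f(0)|+\operatorname{Lip}f$ and $|f|_2=|f|_1+\operatorname{Lip}f'$.
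- For a configuration $z$, put $f[z]_{ij}=f(|z_i-z_j|)$ and $\nabla f[z]_{ij}=f'(|z_i-z_j|)\,e(z_i,z_j)$.
- An antisymmetric array $A$ of vectors acts by $(Av)_{ij}=A_{ij}^T(v_i-v_j)$.
- $\mathfrak S$ is the space of infinitesimal similarities $x\mapsto ax+Hx+b$, where $a\in\mathbb R$, $b\in\mathbb R^r$ and $H^T=-H$. Put $\mathfrak S(z)=\{(\sigma(z_i))_i:\sigma\in\mathfrak S\}$.

## 2 The embedding model with an unknown measurement law

**Assumption 1.** The set $O\subset\mathbb R^r$, $r\ge2$, is bounded, open and connected, with closure $K$. The points $x_1,\dots,x_n$ are i.i.d. with law $\mu$. The density $\nu$ of $\mu$ vanishes off $O$, and is bounded above and away from zero on $O$. Moreover, $\mu(B(x,s))\ge cs^r$ for $x\in K$ and $s\le1$.

Put $d_{ij}=|x_i-x_j|$, $\Delta=\operatorname{diam}K$ and $R=\min_{x\in K}\max_{y\in K}|x-y|$. Each unordered pair belongs to the observation set $\Omega$ independently with a known probability $p\in(0,1]$. We assume $\lambda:=np\to\infty$, so that $m=|\Omega|\sim n\lambda/2$.

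Given the points, the real measurements $Y_{ij}$, $ij\in\Omega$, are independent with laws $P_{d_{ij}}$. The family $(P_t)_{t\ge0}$, the law $\mu$ and the dimension $r$ are fixed and unknown. Write
$$U=\tfrac12+\tfrac1\pi\arctan Y,\qquad g_\phi(t)=\mathbb E_t\phi(U).$$

**Assumption 2.** For all $\phi\in C^2[0,1]$, we have $|g_\phi|_2\le C|\phi|_2$.

**Assumption 3.** The map $t\mapsto P_t$ is not constant on $[0,R]$.

Both assumptions hold for $Y=t+\epsilon$, whatever the law of $\epsilon$. Assumption 2 also holds for every finite mixture
$$P_t=\sum_jq_j(t)\operatorname{Law}(a_j(t)+\epsilon_j)$$
with $|q_j|_2,|a_j|_2<\infty$ and arbitrary $\epsilon_j$. This covers distance-dependent NLOS probabilities, unknown attenuation curves, failed detections and binary links.

Following Huber [13], define the Fisher information variationally, with $0/0=0$:
$$I(t)=\sup_{\phi\in C^2[0,1]}\frac{g_\phi'(t)^2}{\operatorname{Var}_t\phi(U)}\in[0,\infty].$$
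Put
$$M_f(x)=\int f(|x-y|)\,e(x,y)e(x,y)^T\,d\mu(y),\qquad \mathrm{CR}=\lim_{b\to\infty}\int\operatorname{tr}M_{I\wedge b}(x)^{-1}\,d\mu(x).$$
If Assumption 3 fails, $M_I$ vanishes at a point of $K$. If it holds, Lemma 1 shows that $M_{I\wedge1}$ is uniformly positive definite.

Call the family *regular* if it has densities $f_t$ with respect to a common measure and $t\mapsto\sqrt{f_t}$ is continuously differentiable in $L^2$. Then $g_\phi'(t)=\mathbb E_t[\phi(U)\dot\ell_t]$, where $\dot\ell_t$ is the score. Hence $I(t)=\mathbb E_t\dot\ell_t^2$ is the usual Fisher information, and $\mathrm{CR}=\int\operatorname{tr}M_I^{-1}d\mu$.

A change of scale can be absorbed into $(P_t)$. We therefore use the loss $\mathcal L(\hat x)=\inf_T\|T\hat x-x\|^2$, where $T$ runs over similarities.

### The estimator

Put
$$S=\lceil\log\lambda\rceil,\quad k=\lceil\sqrt S\rceil,\quad L=\lceil\log k\rceil,\quad \delta=e^{-\sqrt L},\quad Q=\lceil\log L\rceil.$$
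In the list $Q,\ L,\ 1/\delta,\ k,\ \lambda$, each term tends to infinity more slowly than every positive power of the next. We use this repeatedly, together with $\lambda\le n$.

*Splitting.* Assign each observed pair independently to one of the batches $\Omega_1,\dots,\Omega_S$. Batch $s<S$ has probability $\gamma_s=1/(L(S-s)^2)$, and batch $S$ has the remaining probability $\gamma_S\ge1-2/L$. Let $\Gamma_s$ be the set of all pairs outside $\Omega_1\cup\dots\cup\Omega_{s-1}$. Put
$$p_s=\frac{p\gamma_s}{1-p\sum_{s'<s}\gamma_{s'}},\qquad W^s(\phi)_{ij}=\frac{\mathbf 1\{ij\in\Omega_s\}\,\phi(U_{ij})}{p_s}.$$
Then $np_s=\lambda^{1-o(1)}$ uniformly in $s$, and $p_S/p\to1$.

When we analyze batch $s$, we condition on the points, the earlier batches and the auxiliary random choices below. For $|\phi|\le1$ we then have
$$W^s(\phi)=g_\phi[x]+N\quad\text{on }\Gamma_s.\tag{1}$$
Here the entries $N_{ij}$, $i<j$, are independent and centered, with $|N_{ij}|\le2/p_s$ and $\operatorname{Var}N_{ij}\le1/p_s$.

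*Pilot feature.* Draw $\theta$ uniformly from $[0,1]$. For $\phi(u)=e^{-\theta u}$, write $g=g_\phi$ and $W^s=W^s(\phi)$. The Laplace transforms of two different laws on $[0,1]$ agree at only finitely many $\theta\in[0,1]$. Hence, almost surely,
$$g'(t_0)\ne0\quad\text{for some }t_0\in(0,R).\tag{2}$$
We fix such a $\theta$ in the proofs and allow the constants to depend on it.

*Splines.* A spline is a $C^1$ piecewise quadratic function on $[0,2]$ with $\lceil\lambda^{2/3}\rceil$ equal pieces. Let $\mathcal H_\ell$ be the polytope of splines with $|h|_2\le\ell$. Given $f$, let $\bar f$ be the spline with $\bar f(0)=f(0)$ whose derivative interpolates $f'$ at the knots. Then
$$|\bar f|_2\le|f|_2,\qquad|\bar f-f|_1\le C|f|_2\lambda^{-2/3}.$$

**Step 1 (completion).** Let $\hat G$ minimize $\|W^1-G\|$ over symmetric matrices with entries in $[0,1]$ and $\|G\|_{\max}\le\lambda^{1/8}$. Here
$$\|G\|_{\max}=\min\{\max_i|a_i|\max_j|b_j|:\ G_{ij}=a_i^Tb_j\}.$$

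**Step 2 (dimension).** Choose $k$ landmarks uniformly at random and label them $1,\dots,k$. Put $\hat\rho_{ab}^2=n^{-1}\sum_j(\hat G_{aj}-\hat G_{bj})^2$. Let $\hat F$ be the fraction of landmark pairs with $\hat\rho_{ab}\le1/L$. Let $\hat r$ be the integer nearest to $-\log\hat F/\log L$.

**Step 3 (landmarks).** Find the smallest integer $\ell\le L$ for which there are $h_0\in\mathcal H_\ell$ and $y_1=0,y_2,\dots,y_k\in k^{-2}\mathbb Z^{\hat r}$ with
$$|y_a-y_b|\le\hat\rho_{ab}+1/k,\qquad\big|h_0(|y_a-y_b|)-\hat G_{ab}\big|\le1/k\qquad(a\ne b).\tag{3}$$

**Step 4 (attachment).** For each $i$, let $a(i)$ be a landmark $a$ minimizing $\sum_{j:ij\in\Gamma_2}(W^2_{ij}-\hat G_{aj})^2$. Put
$$z^0_i=y_{a(i)},\qquad A=\nabla h_0[z^0],\qquad V=\mathfrak S(z^0)^\perp.$$

**Step 5 (refinement).** Start from $z=z^0$. For $s=3,\dots,S-2$, solve
$$\min_{w\in z^0+V,\ h\in\mathcal H_L}\ \|W^s-h[z]-A(w-z)\|_{\Gamma_s},\tag{4}$$
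and replace each $z_i$ by the projection of $w_i$ onto the closed ball of radius $\delta$ about $z^0_i$.

**Step 6 (calibration).** Let $\phi_q(u)=\binom Qqu^q(1-u)^{Q-q}$ for $0\le q\le Q$. Let $\hat\pi_q$ minimize $\|W^{S-1}(\phi_q)-h[z]\|_{\Gamma_{S-1}}$ over $h\in\mathcal H_L$. Put
$$\hat\psi_q=\frac{\hat\pi_q'}{|\hat\pi_q|+Q^{-2}},\qquad\hat I=\sum_q\hat\psi_q\hat\pi_q'.$$

**Step 7 (scoring).** With $\hat d_{ij}=|z_i-z_j|$ and $\hat e_{ij}=e(z_i,z_j)$, put
$$\Psi_{ij}=\sum_q\hat\psi_q(\hat d_{ij})\big(\phi_q(U_{ij})-\hat\pi_q(\hat d_{ij})\big),$$
$$\xi_i=\frac1{np_S}\sum_{j:ij\in\Omega_S}\Psi_{ij}\hat e_{ij},\qquad H_i=\frac1n\sum_{j:ij\in\Gamma_S}\hat I(\hat d_{ij})\hat e_{ij}\hat e_{ij}^T.$$
Return $\hat x_i=z_i+H_i^{-1}\xi_i$.

If a step is undefined, return anything. Step 1 is a semidefinite program. Since $\hat r\le2L+1$, Step 3 consists of at most $L(5k^2)^{\hat rk}=\lambda^{o(1)}$ linear programs. Steps 5 and 6 consist of $O(\log\lambda)$ convex quadratic programs. All have size polynomial in $n$, and we regard them as solved exactly.

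## 3 Identifiability and stability of the embedding

Since $O$ is connected and $t_0<R$, every $x\in K$ is at distance $t_0$ from some point of $O$. Define the row distance
$$\rho(x,x')^2=\int\big(g(|x-y|)-g(|x'-y|)\big)^2\,d\mu(y).$$

**Lemma 1.** *On $K$ we have $M_{g'^2}\succeq c\,\mathrm{Id}$, $M_{I\wedge1}\succeq c\,\mathrm{Id}$ and $c|x-x'|\le\rho(x,x')\le C|x-x'|$.*

*Proof.* For each $x\in K$, the derivative $g'(|x-y|)$ is nonzero on a nonempty open set of $y\in O$. The corresponding directions span $\mathbb R^r$, so $M_{g'^2}(x)\succ0$. Continuity makes this bound uniform. Since the pilot feature takes values in $[0,1]$, we have $I\ge g'^2$. This gives the second claim.

The upper bound on $\rho$ is clear. Suppose $\rho(x,x')=0$ with $x\ne x'$. Differentiating in $y$ gives
$$g'(|x-y|)e(x,y)=g'(|x'-y|)e(x',y).$$
Off the line through $x$ and $x'$ the two directions are independent, so $g'(|x-y|)=0$ there. This contradicts (2).

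Finally, suppose $x,x'\to x_0$ and $e(x,x')\to e$. Dominated convergence gives $\rho(x,x')^2/|x-x'|^2\to e^TM_{g'^2}(x_0)e\ge c$. The lower bound follows by compactness. ∎

The next lemma shows that no other link can explain a different geometry.

**Lemma 2.** *Let $F:K\to\mathbb R^r$ and $h$ be Lipschitz, with $h(|F(x)-F(y)|)=g(|x-y|)$ on $K\times K$. Then $F$ is a similarity, with ratio at least $c/\operatorname{Lip}h$.*

*Proof.* By Lemma 1,
$$c|x-x'|\le\rho(x,x')\le\operatorname{Lip}(h)\,|F(x)-F(x')|.$$
So $F$ is bi-Lipschitz, and $F(O)$ is open by invariance of domain. Write $G=F^{-1}$.

Fix $x_0\in O$, and take $y_0\in O$ at distance $t_0$ from it. The function $g$ is invertible near $t_0$. On small balls $B,B'$ centered at $F(x_0),F(y_0)$, we therefore have
$$|G(z)-G(z')|^2=\Phi(z-z')\qquad(z\in B,\ z'\in B'),$$
where $\Phi$ is continuous and radial on an annulus.

All the functions $z\mapsto\Phi(z-z')$ thus lie in the span of $1,G_1,\dots,G_r,|G|^2$, which has dimension at most $r+2$. For $z'$ near $F(y_0)$, the same holds for a small radial mollification $b(|w|^2)$ of $\Phi$, and hence for its derivatives. Consequently the $r+3$ functions
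$$b,\qquad w_1b',\dots,w_rb',\qquad w_1w_2b'',\qquad(w_1^2-w_2^2)b''$$
are linearly dependent on $B-F(y_0)$.

If $b''$ does not vanish identically there, some sphere centered at $0$ meets this ball and has $b,b',b''$ all nonzero on it. A nonzero harmonic polynomial then vanishes on an open piece of the sphere. It vanishes on the whole sphere by analyticity, contradicting the maximum principle. Thus $b''=0$.

Removing the mollification and shrinking the balls, we get
$$|G(z)-G(z')|^2=a_0+a_1|z-z'|^2.$$
Subtracting two such identities shows that $G(z)^T(G(z'_1)-G(z'_2))$ is affine in $z$. Since $G(B')$ is open, $G$ is affine on $B$. Comparing quadratic terms shows that it is a similarity there. So $F$ is locally a similarity on the connected set $O$, and hence is a similarity. ∎

**Lemma 3.** *Let $u\in L^2(\mu;\mathbb R^r)$ and $b\in L^2(\mathbb R)$. Suppose that*
$$g'(|x-y|)\,e(x,y)^T(u(x)-u(y))+b(|x-y|)=0$$
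*for almost all $x,y\in O$ with $|x-y|$ near $t_0$. Then $u\in\mathfrak S$.*

*Proof.* Near a pair $(x_0,y_0)$ as above, we have $(x-y)^T(u(x)-u(y))=\Phi(x-y)$ with $\Phi$ radial. Each term on the left is affine in $x$ or affine in $y$. Take two distributional derivatives in $x$ and two in $y$. This shows that $\Phi$ is a polynomial of degree at most three. Being radial, it equals $a_0+a_1|w|^2$.

Replace $u(x)$ by $u(x)-a_1x$, so that the right side is constant. Subtracting the identities for $r+1$ affinely independent values of $y$ shows that $u(x)=Hx+b_0$ near $x_0$. The quadratic terms give $x^THx=0$. Thus $u$ is locally in $\mathfrak S$, and connectedness completes the proof. ∎

We next record some properties of the sample. Let $\Lambda=\Omega_1\cup\dots\cup\Omega_{S-1}$.

**Lemma 4.** *Fix a compact interval $J\subset(0,\Delta)$, cut into $\lceil n^{2/3}\rceil$ equal bins. The following hold whp.*

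(i) *The empirical measure is within $n^{-c}$ of $\mu$ in the Wasserstein distance $W_1$. Every ball with center in $K$ and radius $s\in[n^{-1/(2r)},1]$ contains at least $cns^r$ points.*

(ii) *For every $i$, an interval of length $s\ge n^{-2/3}$ contains at most $Cns$ of the distances $d_{ij}$.*

(iii) *Every bin of $J$ contains at least $cn^{4/3}$ pairwise distances.*

(iv) *Every row of $\Lambda$ has at most $Cn/L$ pairs. For all Lipschitz $f$,*
$$\|f[x]\|_\Lambda\le CL^{-1/2}\|f[x]\|+Cn^{-0.65}|f|_1.$$

(v) *For all $f$, we have $|f|+|f'|\le C(1+|f|_2)(\|f[x]\|+1/n)^c$ on $[0,\Delta]$.*

*Proof.* The density of $|x-y|$, $y\sim\mu$, is bounded uniformly in $x\in K$. Chernoff bounds on grids of cubes, balls and intervals give (i) and (ii).

Every $t\in J$ is the distance between two points of $O$. So the density of $d_{12}$ is bounded below on $J$. A bin count then has mean of order $n^{4/3}$ and variance $O(n^{5/3})$. Chebyshev's inequality and a union bound give (iii).

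Each pair lies in $\Lambda$ independently with probability at most $2/L$, which gives the row bound. Cut $[0,\Delta]$ into intervals of length $n^{-2/3}$. Whp, an interval containing $N_0$ distances contains at most $C(N_0/L+\log n)$ from $\Lambda$. Approximating $f$ by a step function on these intervals gives (iv).

For (v), we may assume $s:=(\|f[x]\|+1/n)^{1/(2r)}\le1$. Any $t\in[0,\Delta]$ is the distance between two points of $K$. By (i), at least $cs^{2r}n^2$ pairs have $|d_{ij}-t|\le2s$. Hence
$$|f(t)|\le2s|f|_2+Cs^{-r}\|f[x]\|\le C(1+|f|_2)s.$$
A difference quotient with step of order $\sqrt s$ bounds $f'$. ∎

Call a configuration $z$ *close* if every $z_i$ is within $C\delta$ of a point $\bar z_i\in K$, and one can take $\bar z_i=x_i$ for all but $n\lambda^{-2}$ indices.

**Lemma 5.** *Assume the event of Lemma 4. Let $z,z'$ be close and put $u=z-x$.*

(a) $\|f[z]-f[x]-\nabla f[z']u\|\le C|f|_2(\delta^{1/2}\|u\|+\lambda^{-1})$.

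(b) *The arrays $f(|z_i-z_j|)e(z_i,z_j)$ and $f(|z_i-z_j|)e(z_i,z_j)e(z_i,z_j)^T$ are within $C|f|_1\delta^{1/2}$ in norm of the same arrays formed from $x$.*

(c) *For every $i$, the average of row $i$ of the second array is within $C|f|_1\delta^{1/2}$ of $M_f(\bar z_i)$.*

*Proof.* On a bounded set, moving $x$ and $y$ by a total of $s$ changes $|x-y|$ and $e(x,y)$ by at most $C\min(1,s/|x-y|)$. By Lemma 4(ii),
$$\frac1n\sum_j\min(1,\delta/d_{ij})^2\le C\delta.$$
The pairs with an exceptional index form a fraction $O(\lambda^{-2})$. These facts give (b). They also give (a), after integrating the gradient along the segment from $x$ to $z$.

For (c), couple the empirical measure of $z$ to $\mu$ at mean distance $C\delta$. Points $y$ with $|y-\bar z_i|\le\delta^{1/2}$ have mass $O(\delta^{1/2})$. The other points contribute at most $C|f|_1\delta/\delta^{1/2}$. ∎

The following inequality is a discrete analogue of Korn's inequality. It says that a displacement of the points cannot imitate a change of the link.

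**Proposition 1.** *For every $C_0\ge1$ there is $c_0>0$ such that the following holds whp. Let $A$ be an antisymmetric array with*
$$\max_{i,j}|A_{ij}|\le C_0,\qquad\frac1n\sum_jA_{ij}A_{ij}^T\succeq C_0^{-1}\mathrm{Id}\ \text{ for all }i,\qquad\|A-\nabla g[x]\|\le c_0.$$
*Let $\|z-x\|\le c_0$ and $v\perp\mathfrak S(z)$. Then, for every Lipschitz $f$,*
$$c_0\big(\|v\|+\|f[x]\|\big)\le\|Av+f[x]\|+n^{-2/3}|f|_1.$$

*Proof.* It suffices to bound $\|v\|$. By Lemma 4(ii), we can choose $J$ with $t_0$ in its interior so that setting $A_{ij}=0$ for $d_{ij}\notin J$ keeps every row matrix above $(2C_0)^{-1}\mathrm{Id}$. Do this, and put
$$\alpha(x,y)=\mathbf 1_J(|x-y|)\,g'(|x-y|)\,e(x,y).$$
Replace $f$ by a function $b$ that is constant on the bins and zero off $J$. On $J$ this costs $Cn^{-2/3}|f|_1$. It remains to prove $\|Av+b[x]\|\ge c\|v\|$.

For a continuous kernel $\chi$, let
$$T_\chi b(x)=\int\chi(x,y)\,b(|x-y|)\,d\mu(y).$$
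The map $x\mapsto\chi(x,x+\cdot)\nu(x+\cdot)$ is continuous into $L^2(\mathbb R^r)$. Hence $T_\chi:L^2(J)\to C(K)$ is compact. Moreover, with the supremum over our step functions,
$$\mathbb E\sup_{\|b\|_{L^2}\le1}\Big\|\Big(\frac1n\sum_j\chi(x_i,x_j)b(d_{ij})-T_\chi b(x_i)\Big)_i\Big\|^2=O(n^{-1/3}).\tag{5}$$
Indeed, each of the $O(n^{2/3})$ normalized bin indicators contributes $O(1/n)$, and Cauchy–Schwarz applies.

Fix a countable dense family of kernels. Include a continuous kernel that agrees with $\alpha$ when $|x-y|\in J$. By a diagonal choice, there are events of probability tending to one on which Lemma 4(i)–(iii) hold and the supremum in (5) tends to zero for each kernel in the family.

Suppose no $c_0$ works on these events. Then there is a sequence of instances with $n\to\infty$, $\|v\|=1$ and
$$\|A-(\alpha(x_i,x_j))\|+\|z-x\|+\|Av+b[x]\|\to0.$$
By Lemma 4(iii), $b$ is bounded in $L^2(J)$. Along a subsequence, $b$ converges weakly to some $b_\infty$, and $n^{-1}\sum_iv_i\delta_{x_i}$ converges weakly to $u\mu$ for some $u\in L^2(\mu)$.

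By Lemma 4(ii), $\alpha$ can be approximated in mean square by continuous kernels, both on the sample and under $\mu\otimes\mu$. Testing $Av+b[x]$ against our kernels therefore gives
$$\alpha(x,y)^T(u(x)-u(y))+b_\infty(|x-y|)=0\quad\text{a.e.}$$
Lemma 3 gives $u\in\mathfrak S$. The condition $v\perp\mathfrak S(z)$ gives $u\perp\mathfrak S$. Hence $u=0$ and $b_\infty=0$.

Now consider the identity
$$\Big(\frac1n\sum_jA_{ij}A_{ij}^T\Big)v_i=\frac1n\sum_jA_{ij}(Av+b[x])_{ij}+\frac1n\sum_jA_{ij}A_{ij}^Tv_j-\frac1n\sum_jA_{ij}b(d_{ij}).$$
The left side has norm at least $1/(2C_0)$. The first term on the right tends to zero by assumption. The second tends to zero because $u=0$ and its kernel is approximated in mean square by continuous kernels.

In the third term, Lemma 4(ii) gives $\max_in^{-1}\sum_jb(d_{ij})^2\le C$, so we may replace $A$ by $\alpha$. The result tends to zero by (5), compactness and $b_\infty=0$. This is a contradiction. ∎

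## 4 Recovery of the embedding dimensionality and a coarse configuration

**Proposition 2.** *Whp, for all distinct landmarks $a,b$,*
$$|\hat G_{ab}-g(d_{ab})|+\frac1n\sum_j|\hat G_{aj}-g(d_{aj})|^2+|\hat\rho_{ab}-\rho(x_a,x_b)|\le\lambda^{-c}.$$

*Proof.* Partition $K$ into at most $\lambda^{1/4}$ cells of diameter $C\lambda^{-1/(4r)}$. Rounding each point to a representative of its cell gives a feasible block-constant matrix $G^*$ with $\|G^*-g[x]\|\le\lambda^{-c}$. By (1) and optimality,
$$\|\hat G-g[x]\|^2\le\|G^*-g[x]\|^2+2\langle N,\hat G-G^*\rangle.$$
Grothendieck's inequality gives
$$|\langle N,G\rangle|\le2\|G\|_{\max}\max_{\sigma,\tau\in\{\pm1\}^n}\langle N,\sigma\tau^T\rangle.$$
By Bernstein's inequality and a union bound, the maximum is at most $C(np_1)^{-1/2}$ whp. Hence $\|\hat G-g[x]\|\le\lambda^{-c}$.

The landmarks are chosen independently of $\hat G$, and $k=\lambda^{o(1)}$. So Markov's inequality bounds the first two terms of the claim. The third follows from the second and Lemma 4(i). ∎

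**Theorem 1.** *Under Assumptions 1–3, whp $\hat r=r$. Moreover, let $T$ be a similarity minimizing $\|Tz^0-x\|$, with ratio $\kappa$. Whp $c\le\kappa\le C$, and the following hold.*

(a) *Every $Tz_i^0$ is within $k^{-c}$ of $K$.*

(b) *All but $n\lambda^{-2}$ indices satisfy $|Tz_i^0-x_i|\le k^{-c}$. We call these indices good.*

(c) *The function $\tilde h=h_0(\cdot/\kappa)$ satisfies $|\tilde h|_2\le C$, and $|\tilde h'-g'|\le k^{-c}$ on $[0,\Delta]$.*

*Proof. Dimension.* By Lemma 1 and Proposition 2, $\hat F$ lies between the fractions of landmark pairs with $d_{ab}\le c/L$ and with $d_{ab}\le C/L$. Both have mean of order $L^{-r}$ and variance $O(1/k)$. So $\hat F$ is of order $L^{-r}$ whp, and $\hat r=r$.

*Landmarks.* Round $c(x_a-x_1)$ to the grid, and approximate $g(\cdot/c)$ by a spline. This solves (3) with a bounded $\ell$. So the selected solution has $|h_0|_2\le C$.

The landmarks form an i.i.d. sample of size $k$. Lemma 4(i)–(iii), (v) and Proposition 1 therefore apply to them. Take any sequence of outcomes on which these statements and Proposition 2 hold.

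By (3), $|y_a-y_b|\le Cd_{ab}+2/k$. The coordinatewise formula $\min_a(y_a+C|x-x_a|)$ gives uniformly Lipschitz maps that are within $C/k$ of $y_a$ at $x_a$. By Arzelà–Ascoli, along a subsequence, $\max_a|y_a-F(x_a)|\to0$ for a Lipschitz map $F$, and $h_0\to h$ in $C^1$. The landmarks become dense, so $(F,h)$ satisfies the hypothesis of Lemma 2. Thus $F$ is a similarity with ratio in $[c,C]$.

Let $T_1$ minimize $\sum_a|T_1y_a-x_a|^2$ over similarities. Let $h_1$ be the correspondingly rescaled $h_0$, and put $v_a=T_1y_a-x_a$. Then $T_1\to F^{-1}$, $\max_a|v_a|\to0$ and $h_1\to g$ in $C^1[0,\Delta]$. Optimality gives $v\perp\mathfrak S(T_1y)$.

Define $A^1=\int_0^1\nabla h_1[x+\tau v]\,d\tau$ on the landmarks. This array is bounded, and $A^1-\nabla g[x]\to0$ uniformly on pairs whose distance is bounded below. By Lemmas 1 and 4, it satisfies the hypotheses of Proposition 1 with a fixed $C_0$. By (3),
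$$A^1v+(h_1-g)[x]=h_1[T_1y]-g[x]=O(1/k).$$
Therefore
$$\|v\|+\|(h_1-g)[x]\|\le Ck^{-2/3}.$$
It follows that $\max_a|v_a|\le Ck^{-1/6}$. By Lemma 4(v), also $|h_1'-g'|\le k^{-c}$ on $[0,\Delta]$. The constants do not depend on the subsequence, so these bounds hold whp.

*Attachment.* Whp, every row of $\Omega_1$ has at most $n/k$ pairs. Divide the criterion of Step 4 by $n$. Up to a term independent of $a$, it equals
$$\rho(x_i,x_a)^2+O(1/k)-\frac2n\sum_{j:ij\in\Gamma_2}N_{ij}\hat G_{aj}.$$
The last term exceeds $1/k$ in absolute value with probability at most $2\exp(-cnp_2/k^2)$. By Markov's inequality, whp all but $n\lambda^{-2}$ indices satisfy
$$\rho(x_i,x_{a(i)})^2\le\min_a\rho(x_i,x_a)^2+C/k\le k^{-c}.$$
With Lemma 1, this proves the theorem for $T_1$.

Finally, $\|Tz^0-T_1z^0\|\le k^{-c}$, and the empirical covariance of $T_1z^0$ is bounded below. So $TT_1^{-1}$ is within $k^{-c}$ of the identity on bounded sets, and the conclusions pass to $T$. ∎

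## 5 Recovery error bounds

From now on we transport all configurations and splines by $T$, which is determined before batch 3. Steps 5–7 are equivariant. So this only multiplies the radius $\delta$, the knots and the bounds defining $\mathcal H_L$ by bounded factors.

We thus have $x\in z^0+V$, and all iterates are close. For good $i$, the ball used in Step 5 contains $B(x_i,c\delta)$. Put
$$\varepsilon=L^{0.6}\lambda^{-1/2}.$$

**Proposition 3.** *Whp the output $z$ of Step 5 has error $u=z-x$ with $\|u\|\le C\varepsilon$. Let $B$ be an array determined by $x$, with $|B_{ij}|\le1$. Outside a further event of probability $\lambda^{-c}$, the following hold.*

(a) *If $B$ is matrix-valued, then $\|(n^{-1}\sum_jB_{ij}u_j)_i\|\le\delta^c\varepsilon$.*

(b) *If $B$ is vector-valued and antisymmetric, then every spline $f$ satisfies*
$$|\langle f[x],Bu\rangle|\le\delta^c\varepsilon\|f[x]\|+C\delta^{-1}\varepsilon^2\sup_{[0,\Delta]}|f|.$$

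*Proof.* By Theorem 1, every entry of $A-\nabla g[z^0]$ is at most $k^{-c}$. Lemmas 1 and 5 show that $A$ satisfies the hypotheses of Proposition 1. By Lemma 4(iv),
$$\|Av+f[x]\|_\Lambda\le CL^{-1/2}(\|v\|+\|f[x]\|)+Cn^{-0.65}|f|_1.$$
Hence, whp, for all $s$, all $v\in V$ and all Lipschitz $f$,
$$\|v\|+\|f[x]\|\le C\big(\|Av+f[x]\|_{\Gamma_s}+n^{-0.65}|f|_1\big).\tag{6}$$
For a given $s$, the validity of (6) is determined before batch $s$. We may therefore assume it when conditioning.

*One iteration.* Consider (4) with current error $u=z-x$. Put $v=w-x$ and $f=h-\bar g$. The residual is $N+E-Av-f[z]$, where $E=g[x]-\bar g[z]+Au$. By Lemma 5(a),
$$\|E\|\le C(\delta^{1/2}\|u\|+\lambda^{-2/3}).$$

Work with symmetric arrays on $\Gamma_s$. Let $\Pi_1$ be the orthogonal projection onto $AV$. Let $\Pi_1+\Pi_2$ be the projection onto $AV+\{h[z]:h\text{ a spline}\}$. Then $\Pi_2$ has rank $O(\lambda^{2/3})$, so
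$$\mathbb E\|\Pi_2N\|_{\Gamma_s}^2\le\frac{C\lambda^{2/3}}{n^2p_s}\le\lambda^{-4/3+o(1)}.\tag{7}$$
Thus, whp, $\|\Pi_2N\|_{\Gamma_s}\le\lambda^{-0.6}$ in all iterations.

Define $\zeta\in V$ by $A\zeta=\Pi_1N$. By (6), the map $N\mapsto\zeta$ has bounded norm. For every vector $b$ determined before batch $s$, it follows that
$$\mathbb E\langle b,\zeta\rangle^2\le\frac{C\|b\|^2}{n^2p_s},\qquad\text{and hence}\qquad\mathbb E\|\zeta\|^2\le\frac C{np_s}.\tag{8}$$

The fitted array $Av+f[z]$ is the projection of $N+E$ onto a closed convex set. This set lies in the range of $\Pi_1+\Pi_2$ and contains $A\zeta$. Projections are nonexpansive, so
$$\|A(v-\zeta)+f[z]\|_{\Gamma_s}\le\|E\|+\|\Pi_2N\|_{\Gamma_s}.$$

Let $\ell$ be the maximum of $|f'|$ on $[0,\Delta+C\delta]$. Then $\|f[z]-f[x]\|\le2\ell\|u\|$, and (6) gives
$$\|v-\zeta\|+\|f[x]\|\le C\big((\delta^{1/2}+\ell)\|u\|+\lambda^{-0.6}\big).\tag{9}$$
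A priori, $\ell\le|f|_2\le CL$ and $\|u\|\le C\delta$. So (9) gives $\|f[x]\|\le CL\delta$. Lemma 4(v) then improves the bound on $\ell$ to $\delta^c$. Applying (9) again, we obtain
$$\|v-\zeta\|\le\delta^c\|u\|+C\lambda^{-0.6}.\tag{10}$$

*All iterations.* By (8), the bound $\|\zeta\|\le(S-s)^2\varepsilon$ fails with probability at most $CL^{-0.2}(S-s)^{-2}$. So whp it holds for all $s$.

The projection in Step 5 does not increase the error at a good index. The other indices contribute $O(1/\lambda)$ to the norm. The error $u^s$ after batch $s$ therefore satisfies
$$\|u^s\|\le\tfrac12\|u^{s-1}\|+C(S-s)^2\varepsilon.$$
Since $2^{-S}\le\varepsilon$, the last two errors are $O(\varepsilon)$.

*Cancellation.* In the last iteration, write the final error as $u=\zeta+u'+u''$, where $u'=v-\zeta$ and $u''$ is the effect of the projection. By (10), $\|u'\|\le\delta^c\varepsilon$.

We have $\|u''\|\le C\varepsilon$, and $u''_i=0$ at every good index with $|v_i|\le c\delta$. So $u''$ is supported on a fraction $O(\varepsilon^2/\delta^2)$ of the indices. Hence
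$$\frac1n\sum_i|u_i''|\le C\varepsilon^2/\delta.$$
These bounds handle $u'$ and $u''$ in both (a) and (b).

By (8), the contribution of $\zeta$ to (a) has mean square $O(\varepsilon^2/n)$. For (b), apply (8) along an orthonormal basis of $\{f[x]:f\text{ a spline}\}$. The projection of $B\zeta$ onto this space has mean square $O(\lambda^{2/3}\varepsilon^2/n)$. Markov's inequality finishes the proof. ∎

Because of this cancellation, the measurement law can be learned more accurately than the positions used to learn it.

**Proposition 4.** *Let $|\phi|\le1$, and suppose that $\pi=g_\phi$ satisfies $|\pi|_2\le CQ^2$. Compute $\hat\pi$ from $\phi$ as in Step 6. On the preceding events, outside a further event of probability $\lambda^{-c}$,*
$$|\hat\pi-\pi|+|\hat\pi'-\pi'|\le\delta^{1/2}\ \text{ on }[0,\Delta+C\delta],\qquad\|\hat\pi[z]-\pi[z]\|\le L^{-0.3}\lambda^{-1/2}.$$

*Proof.* Put $\Gamma=\Gamma_{S-1}$, $f=\hat\pi-\bar\pi$ and $B=\nabla\pi[x]$. By Lemma 5(a),
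$$W^{S-1}(\phi)-\bar\pi[z]=N-Bu+E\ \text{ on }\Gamma,\qquad\|E\|\le\delta^c\varepsilon.$$
Let $\Pi$ project onto the arrays $h[z]$ on $\Gamma$, with $h$ a spline. As in (7), we may assume $\|\Pi N\|_\Gamma\le\lambda^{-0.6}$. Since $\mathcal H_L$ is convex and contains $\bar\pi$,
$$\|f[z]\|_\Gamma^2\le\langle f[z],\Pi N-Bu+E\rangle_\Gamma.\tag{11}$$

First, (11) gives $\|f[z]\|_\Gamma\le CQ^2\varepsilon$. By Lemma 4(iv) and $|f|_2\le CL$,
$$\|f[x]\|\le2\|f[x]\|_\Gamma+\lambda^{-0.6}\le CL\varepsilon.$$
Lemma 4(v) now gives $|f|+|f'|\le\lambda^{-c}$ on $[0,\Delta]$. Hence $|f|+|f'|\le CL\delta$ on $[0,\Delta+C\delta]$. This proves the first claim and shows that $\|f[z]-f[x]\|\le CL\delta\varepsilon$.

Substituting these bounds into (11) yields
$$c\|f[x]\|^2\le|\langle f[x],Bu\rangle|+\|f[x]\|_\Lambda\|Bu\|_\Lambda+\delta^c\varepsilon^2.$$
By Proposition 3(b), the first term on the right is at most $\delta^c\varepsilon^2$. By Lemma 4(iv), the second is at most $CQ^2L^{-1}\varepsilon\|f[x]\|+\delta^c\varepsilon^2$. Therefore
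$$\|f[x]\|\le CQ^2\varepsilon/L=CQ^2L^{-0.4}\lambda^{-1/2},$$
and the second claim follows. ∎

Put $\pi_q=g_{\phi_q}$. Since $|\phi_q|_2\le CQ^2$, Proposition 4 applies whp to all $q$ at once. Define
$$\psi_q=\frac{\pi_q'}{\pi_q+Q^{-2}},\qquad I_Q=\sum_q\psi_q\pi_q'.$$

**Lemma 6.** *For every $t$,*
$$\operatorname{Var}_t\Big(\sum_q\psi_q(t)\phi_q(U)\Big)\le I_Q(t),\qquad\liminf_{Q\to\infty}I_Q(t)\ge I(t).$$

*Proof.* The $\phi_q$ are nonnegative and sum to one. By Jensen's inequality, the variance is at most $\sum_q\psi_q^2\pi_q\le I_Q$.

Let $\phi\in C^2[0,1]$ satisfy $\mathbb E_t\phi(U)=0$, and put $a_q=\phi(q/Q)$. By Cauchy–Schwarz,
$$\Big(\sum_qa_q\pi_q'(t)\Big)^2\le I_Q(t)\sum_qa_q^2\big(\pi_q(t)+Q^{-2}\big).$$
The Bernstein polynomials of a $C^2$ function converge to it in $C^2$ [16]. By Assumption 2, the left side tends to $g_\phi'(t)^2$. The sum on the right tends to $\operatorname{Var}_t\phi(U)$. Take the supremum over $\phi$. ∎

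**Lemma 7.** *Let the pairs of random vectors $(X_{ij},X_{ji})$, $i<j$, be independent and centered, with $\mathbb E|X_{ij}|^l\le pb^l$ for $l=2,4$. Put $\chi_i=\lambda^{-1/2}\sum_jX_{ij}$. Then $\operatorname{Var}\|\chi\|^2\le Cb^4/n$.*

*Proof.* Expanding the fourth moment gives $\mathbb E|\chi_i|^4\le Cb^4$. For $i\ne j$, conditioning on the pair $ij$ gives
$$\operatorname{Cov}(|\chi_i|^2,|\chi_j|^2)=\lambda^{-2}\operatorname{Cov}(|X_{ij}|^2,|X_{ji}|^2)\le b^4/n.$$
Sum these bounds. ∎

We can now prove the main result.

**Theorem 2.** *Under Assumptions 1–3, if $\lambda=np\to\infty$, then whp $\hat r=r$, and*
$$\lambda\,\mathcal L(\hat x)\le\mathrm{CR}+o_P(1).$$

*Proof.* We have $|\psi_q|_1+|I_Q|_1\le Q^C$. By Proposition 4, $\hat\psi_q$ and $\hat I$ are within $\delta^c$ of $\psi_q$ and $I_Q$ on $[0,\Delta+C\delta]$. Lemmas 4(iv) and 5(c) then give $H_i=M_{I_Q}(\bar z_i)+o(1)$, uniformly in $i$.

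Fix $b\ge1$. By Lemma 6 and dominated convergence, $\int_0^\Delta(I\wedge b-I_Q)_+\,dt\to0$. Thus, uniformly in $i$,
$$H_i\succeq M_{I\wedge b}(\bar z_i)-o(1)\,\mathrm{Id}\succeq c\,\mathrm{Id}.\tag{12}$$

*Bias.* Condition on everything before the last batch. By Lemma 5(a) and Proposition 4,
$$\pi_q[x]-\hat\pi_q[z]=-\nabla\hat\pi_q[z]\,u+E_q,\qquad\|E_q\|\le CL^{-0.3}\lambda^{-1/2}.$$
Hence, up to a vector of norm $o(\lambda^{-1/2})$,
$$\mathbb E\xi_i=-H_iu_i+\frac1n\sum_{j:ij\in\Gamma_S}\hat I(\hat d_{ij})\hat e_{ij}\hat e_{ij}^Tu_j.$$

In the last sum, replace the kernel by $I_Q(d_{ij})e(x_i,x_j)e(x_i,x_j)^T$. By Lemma 5(b), this costs $\delta^c\varepsilon$. Next, restore the pairs of $\Lambda$. By the row bound in Lemma 4(iv), this costs $Q^C\varepsilon/L$. By Proposition 3(a), the resulting sum has norm at most $Q^C\delta^c\varepsilon$.

All three quantities are $o(\lambda^{-1/2})$. Therefore
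$$\|\sqrt\lambda\,(\hat x-x)-\chi\|=o_P(1),\qquad\text{where }\chi_i=\sqrt\lambda\,H_i^{-1}(\xi_i-\mathbb E\xi_i).$$

*Variance.* If $i$ and $j$ are good, Lemma 6 gives $\mathbb E\Psi_{ij}^2\le\hat I(\hat d_{ij})+\delta^c$. For all pairs, $|\Psi_{ij}|\le Q^C$. Since $p_S/p\to1$, it follows from (12) that
$$\mathbb E\|\chi\|^2\le\frac1n\sum_i\operatorname{tr}H_i^{-1}+o(1)\le\int\operatorname{tr}M_{I\wedge b}^{-1}\,d\mu+o_P(1).$$
By Lemma 7, the conditional variance of $\|\chi\|^2$ is at most $Q^C/n$. Let $b\to\infty$. ∎

For regular families the constant cannot be improved, even with full prior information.

**Theorem 3.** *Under the same assumptions, suppose that $(P_t)$ is regular. Let $\tilde x$ be any estimator, which may use $r$, $\mu$ and $(P_t)$. For every $a<\mathrm{CR}$,*
$$\mathbb P\big(\lambda\,\mathcal L(\tilde x)\le a\big)\to0.$$
*In particular, $\lambda\,\mathcal L(\hat x)\to\mathrm{CR}$ in probability.*

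*Proof.* The affine images of $\tilde x$ form a subspace of dimension at most $r^2+r$. Let $\Pi$ project onto its orthogonal complement. Then $\mathcal L(\tilde x)\ge\|\Pi x\|^2$, and $\Pi$ depends only on the output of the estimator.

Let $\Theta$ be a smooth symmetric matrix field with compact support in $O$, and put $B=\Theta/\nu$. The score for $x_i$ is
$$\sigma_i=\sum_{j:ij\in\Omega}\dot\ell_{d_{ij}}(Y_{ij})\,e(x_i,x_j).$$
Put $\chi_i=\lambda^{-1/2}B(x_i)\sigma_i$. We claim that
$$\|\chi\|\to\beta:=\Big(\int\operatorname{tr}(BM_IB)\,d\mu\Big)^{1/2}\quad\text{in }L^1.$$
To see this, truncate and recenter the scores. Apply Lemma 7 given $x$, and the law of large numbers to the conditional mean. The mean square of the discarded part tends to zero with the truncation level, uniformly in $n$.

Take $a<a'<\mathrm{CR}$. Let $\omega$ be smooth with values in $[0,1]$, equal to one up to $a$ and zero beyond $a'$. Put
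$$Z=\omega(\lambda\|\Pi x\|^2),\qquad h=Z\,\Pi x.$$
The likelihood is Lipschitz in $x_i$ as a map into $L^1$, and differentiable away from the other points. Integrating by parts in $x_i$ with the data fixed gives
$$\mathbb E\operatorname{tr}\Big(B(x_i)\frac{\partial h_i}{\partial x_i}\Big)=-\mathbb E\,h_i^T\Big(B(x_i)\sigma_i+\frac{\operatorname{div}\Theta(x_i)}{\nu(x_i)}\Big).$$

Average over $i$. On the left, the derivative of $Z$ and the bounded corank of $\Pi$ each contribute $O(1/n)$. So the left side is $\mathbb EZ\int\operatorname{tr}B\,d\mu+o(1)$. On the right, use $\|h\|\le Z\sqrt{a'/\lambda}$. We obtain
$$\Big(\int\operatorname{tr}B\,d\mu-\sqrt{a'}\,\beta\Big)\,\mathbb EZ\le o(1).$$
As $\Theta\to\nu M_I^{-1}$ in $L^2(O)$, the bracket tends to $\mathrm{CR}-\sqrt{a'\,\mathrm{CR}}>0$. Hence $\mathbb EZ\to0$. ∎

## 6 Recovery of the scale and outlier detection

We return to additive errors $Y_{ij}=d_{ij}+\epsilon_{ij}$, where the $\epsilon_{ij}$ are i.i.d. with an arbitrary law. By Huber's theorem [13, Chapter 4], $I(t)$ is a constant $I_\epsilon$. It equals $\int f'^2/f$ if the errors have an absolutely continuous density $f$, and it is infinite otherwise. Put
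$$\mathcal G=\int\operatorname{tr}M_1(x)^{-1}\,d\mu(x).$$

Apply Step 6 also to the features $\cos(Y/Q)$ and $\sin(Y/Q)$, obtaining $\hat\pi_{\cos}$ and $\hat\pi_{\sin}$. Let $\hat\kappa$ be the least-squares slope, with an intercept, of
$$Q\arg\big(\hat\pi_{\cos}(\hat d_{ij})+\mathrm i\,\hat\pi_{\sin}(\hat d_{ij})\big)\quad\text{on}\quad\hat d_{ij}.$$
Put $\check x=\hat\kappa\hat x$.

**Theorem 4.** *Under Assumption 1, for every error law and every $\lambda\to\infty$,*
$$\lambda\min_{T_0\ \text{isometry}}\|T_0\check x-x\|^2\to\mathcal G/I_\epsilon\quad\text{in probability}.$$

*Proof.* In the transported frame, the mean of $e^{\mathrm iY/Q}$ at distance $t$ is $e^{\mathrm it/Q}\,\mathbb Ee^{\mathrm i\epsilon/Q}$. This tends to one uniformly on bounded intervals. So $Q$ times its argument is $t$ plus a constant.

By Proposition 4, the responses in the regression equal $\hat d_{ij}$ plus a constant, up to an array of norm $CQL^{-0.3}\lambda^{-1/2}$. The empirical variance of the $\hat d_{ij}$ is bounded below. Thus the slope is $1+o_P(\lambda^{-1/2})$.

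In the original frame this says $\hat\kappa=\kappa(1+o_P(\lambda^{-1/2}))$. The proof of Theorem 2 bounds $\|T\hat x-x\|$ for the similarity $T$ of ratio $\kappa$, so the upper bound follows. If $I_\epsilon<\infty$, the family is regular, and Theorem 3 gives the lower bound. ∎

Now take the error structure used in the experiments of [22]: Gaussian noise plus positive outliers.

**Corollary 1.** *Let $\epsilon_{ij}=s_{ij}+\eta Z_{ij}$, where $\eta>0$ and the $Z_{ij}$ are independent standard Gaussians. Let the outliers $s_{ij}\ge0$ be i.i.d. and independent of the noise, with an arbitrary law such that $q=\mathbb P(s_{ij}=0)\in(0,1)$.*

(a) *The limit in Theorem 4 is at most $2\eta^2\mathcal G/q$. For any estimator that is told which measurements are outliers and discards them, the corresponding lower bound is $\eta^2\mathcal G/q$.*

(b) *For an oracle that knows the points and the error law, the most powerful tests of $s_{ij}=0$ reject when $\epsilon_{ij}>\tau$. Uniformly in $\tau$, the rule*
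$$Y_{ij}-|\check x_i-\check x_j|>\tau$$
*agrees with the oracle test on all but $o_P(m)$ observed pairs.*

*Proof.* (a) Let $\varphi$ be the $N(0,\eta^2)$ density, so that $f(y)=\mathbb E\varphi(y-s)$. For $y<0$, the positivity of $s$ gives $f'(y)\ge|y|f(y)/\eta^2$. Also $f\ge q\varphi$. Therefore
$$I_\epsilon\ge\int_{-\infty}^0\frac{y^2}{\eta^4}\,q\varphi(y)\,dy=\frac q{2\eta^2}.$$
The second statement is Theorem 3 for Gaussian errors and sampling probability $qp$.

(b) The likelihood ratio at $\epsilon_{ij}=y$ is
$$\mathbb E\big[\exp\big(ys/\eta^2-s^2/(2\eta^2)\big)\,\big|\,s>0\big].$$
It increases with $y$, so the Neyman–Pearson lemma gives the first statement.

Let $\check\epsilon_{ij}$ be the residuals, and let $T_0$ be the optimal isometry. By Cauchy–Schwarz and Theorem 4,
$$\sum_{ij\in\Omega}|\check\epsilon_{ij}-\epsilon_{ij}|\le\sum_i\deg(i)\,|T_0\check x_i-x_i|=O_P(m\lambda^{-1/2}).$$
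So only $o_P(m)$ residuals differ from the true errors by more than $\lambda^{-1/4}$. Since $f$ is bounded, the Glivenko–Cantelli theorem shows that, uniformly in $\tau$, only $o_P(m)$ errors lie within $\lambda^{-1/4}$ of $\tau$. ∎

## 7 Conclusions

A large network determines its own measurement law accurately enough that prior knowledge of the law has no first-order value. One estimator recovers the embedding dimension and attains the Cramér–Rao bound of the known law as soon as the number of measurements per point diverges. For the positive outliers considered in [22], this remains true when almost all measurements are contaminated.

The results have three limitations. First, they are asymptotic for each fixed model. The tuning parameters grow very slowly, and we make no claim about performance at moderate sample sizes. Second, they concern the mean squared error of a new estimator, and they do not analyze the convex program of [22]. Third, the errors must be conditionally independent, with a law that depends on a pair only through its distance. Deterministic outliers and spatially correlated obstructions are not covered.
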